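# Minimum effort control of the wave equation: the sharp Hölder threshold on boxes from Nikodym estimates

Claude

*Autonomous unpublished manuscript*

**Abstract** The problem of bringing a wave to rest by a distributed control of least $L^\infty$-norm is studied in dimension $d\ge2$. Assuming the Nikodym maximal estimate for light rays, it is proven that the minimum effort is finite for data in $C^{1+\sigma}\times C^{\sigma}$, for every $\sigma>0$. This holds on boxes under the geometric control condition, for data vanishing on the boundary. It also holds on any bounded domain for compactly supported data, a control acting in a boundary layer, and a time exceeding the diameter. The Nikodym estimate is a theorem for $d=2$. For $d\ge3$ it follows from the local smoothing estimate, proofs of which have been given in recent preprints. Further, on boxes and without this assumption, it is shown that the result fails for $\sigma=0$ and that no bounded linear control law achieves it for small $\sigma$. The main tool is an $L^1$ observability estimate with an arbitrarily small loss of derivatives.

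**Keywords** Minimum effort control · wave equation · exact controllability · Kakeya sets · local smoothing

## 1 Introduction

This paper asks which waves can be stopped by a bounded force. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain and $\omega_c$ a relatively open subset of $\overline\Omega$. With $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\partial\Omega$ and $\Box=\partial_t^2-\Delta$, the problem reads

$$
\begin{cases}
\min\ \|u\|_{L^\infty(Q)},\quad\text{s.t.}\\
\Box y=\chi_{\omega_c}u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\\
(y,\partial_ty)(0)=(y_0,y_1),\qquad (y,\partial_ty)(T)=(0,0).
\end{cases}\tag{P}
$$

Its value $E_T(y_0,y_1)\in[0,\infty]$ is the minimum effort. If it is finite, it is attained, by weak$^*$ compactness.

Kröner and Kunisch [14] studied the tracking version of (P). There the terminal condition is dropped and the cost is

$$
\frac12\|\chi_{\omega_o}y-y_d\|^2_{L^2(Q)}+\frac\alpha2\|u\|^2_{L^\infty(Q)}.\tag{1.1}
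$$

They analyze a regularization and a semi-smooth Newton method for fixed $\alpha>0$. We address the question behind the limit $\alpha\to0$: for which data can the task be carried out exactly with finite effort?

Minimum effort problems go back to Neustadt [17], and elliptic equations are treated by Clason, Ito, and Kunisch [6]. For the vibrating string, d'Alembert's formula preserves $L^\infty$, and norm minimal boundary controls are analyzed by Gugat and Leugering [11].

In several dimensions the theory is built on $L^2$. Bardos, Lebeau, and Rauch [1] obtain $L^2$-controls under the geometric control condition. Dehman and Lebeau [8] and Ervedoza and Zuazua [9] show that suitably weighted $L^2$-optimal controls inherit the Sobolev regularity of the data. This yields bounded controls for data in $H^{k+1}\times H^k$ with $k>d/2$. In the Hölder scale the wave group itself loses $(d-1)/2$ derivatives, see Peral [19]. We know of no earlier result that determines the regularity needed for (P) when $d\ge2$.

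We show that, on a box and under the Nikodym estimate (N) of Section 2, the threshold in the scale $C^{1+\sigma}\times C^\sigma$ is $\sigma=0$. Every $\sigma>0$ suffices under the geometric control condition. On the other hand, there are continuous initial velocities which no bounded force can stop in any finite time. Linear control laws, including the $L^2$-optimal one, need $\sigma\ge\min\{1,(d-1)/2\}$. Thus minimizing the $L^\infty$-norm gains derivatives over minimizing the $L^2$-norm.

By duality, the positive result amounts to bounding the $L^1$-norm of a wave at time zero by its $L^1$-norm in space and time. The dual of Sogge's local smoothing estimate [22] gives such a bound in $L^p$ only for $2d/(d+1)\le p\le2$. To reach $p=1$ we prove a weighted $L^2$ lower bound in which the weight depends on the wave. The argument borrows the following tools:

- the weighted extension estimate of Carbery, Iliopoulou, and Wang [4], which rests on the refined decoupling theorem of [12];
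- Rubio de Francia's construction of weights [21];
- the stepwise approximation of a cone by paraboloids, due to Pramanik and Seeger [20] and Bourgain and Demeter [3];
- a decomposition by levels in the spirit of Chang and Fefferman [5].

The counterexample at $\sigma=0$ adapts Fefferman's use of Besicovitch sets [10]. Bounded solutions that cannot be chosen linearly also occur for the divergence equation, see Bourgain and Brezis [2].

Two restrictions should be noted. For $d\ge3$, the validity of (N) rests on the local smoothing results of the preprints [18, 24], so we carry (N) as an explicit hypothesis. On domains other than boxes we treat only data supported away from the boundary, and we do not prove sharpness there.

Section 2 collects the results that we quote, and Section 3 states the theorems. Sections 4 and 5 prove the $L^1$ estimate. The controls are constructed in Section 6 and the counterexamples in Section 7. Two lemmas on maximal functions are proven in the appendix.

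## 2 Preliminaries

We set $n=d+1$, $\Lambda=\sqrt{-\Delta}$ and $U(t)=e^{it\Lambda}$, on $\mathbb R^d$ or on a flat rectangular torus $\mathbb T$, and we write $Uf(t,x)=U(t)f(x)$. The *spectrum* of a function is the support of its Fourier transform. By $\mathcal S_\lambda$ we denote the Schwartz functions on $\mathbb R^d$ with spectrum in $\{\lambda/4\le|\xi|\le4\lambda\}$. For noninteger $s$, $C^s$ is the Hölder–Zygmund space, and $C^0$ is the space of bounded continuous functions. Generic positive constants are denoted by $c$ and $C$.

For $0<\delta<1$ the Nikodym maximal function for light rays is

$$
N_\delta g(x)=\sup_{\theta\in S^{d-1}}\ \delta^{-d}\int_{-1}^1\int_{|y|\le\delta}|g(t,x+t\theta+y)|\,dy\,dt .
$$

**Hypothesis (N)** There is $q\in[2,\infty)$ such that for every $\varepsilon>0$

$$
\|N_\delta g\|_{L^q(\mathbb R^d)}\le C_\varepsilon\delta^{-\varepsilon}\|g\|_{L^q(\mathbb R^{n})}\qquad(0<\delta<1).
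$$

The proof of the following lemma is recalled in the appendix.

**Lemma 2.1** *Suppose that, for $p=2d/(d-1)$ and every $\varepsilon>0$,*

$$
\|Uf\|_{L^p([1,2]\times\mathbb R^d)}\le C_\varepsilon\|(1-\Delta)^{\varepsilon/2}f\|_{L^p(\mathbb R^d)}.\tag{2.1}
$$

*Then (N) holds with $q=d$.*

**Remark 2.1** For $d=2$, estimate (2.1) is the theorem of Guth, Wang, and Zhang [13, Theorem 1.2]. In this dimension, maximal estimates of type (N) go back to Mockenhaupt, Seeger, and Sogge [16]. For $d=3$, (2.1) is the main theorem of the preprint [18]. For the proof announced in general dimension, see [24].

We quote two further results. The first is contained in [4, Theorem 1.2].

**Lemma 2.2** *Let $\mathbb P$ be a compact patch of the paraboloid in $\mathbb R^n$, with surface measure $dS$. For $R\ge1$, $\varepsilon>0$, a ball $B_R$ of radius $R$ and a measurable set $Z\subset\mathbb R^n$,*

$$
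\int_{Z\cap B_R}|\widehat{g\,dS}|^2\le C_\varepsilon R^\varepsilon\sup_{\mathcal T}|Z\cap\mathcal T|^{\frac2{n+1}}\,\|g\|^2_{L^2(\mathbb P)},
$$

*where $\mathcal T$ runs over the tubes of length $R$ and radius $R^{1/2}$.*

An open set $\omega\subset\mathbb T$ satisfies the *geometric control condition* in time $T$ if every geodesic of unit speed meets $\omega$ at some time in $(0,T)$. The second result combines exact controllability [1] with the regularity of controls [8, 9].

**Lemma 2.3** *Under this condition, for every $k\in\mathbb N$, all data in $H^{k+1}(\mathbb T)\times H^k(\mathbb T)$ can be brought to rest at time $T$ by a control in $C([0,T];H^k(\mathbb T))$ that vanishes outside $\omega$. The norm of the control is bounded by a constant times the norm of the data.*

## 3 The minimum effort problem for Hölder data

Reflecting a box $\Omega=\prod_i(0,l_i)$ in its faces produces the torus $\mathbb T=\prod_i\mathbb R/2l_i\mathbb Z$. The reflected copies of $\omega_c$ form an open set $\omega\subset\mathbb T$. We consider two settings.

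**(G1)** $\Omega$ is a box, $\omega$ satisfies the geometric control condition in time $T$, and $y_0,y_1$ vanish on $\partial\Omega$.

**(G2)** $\Omega$ is any bounded domain, $\partial\Omega\subset\omega_c$, $T>\operatorname{diam}\Omega$, and $y_0,y_1$ are supported in a fixed compact set $D\subset\Omega$.

**Theorem 3.1** *Assume (N), which holds for $d=2$, and let $0<\sigma<1$. In each of the settings (G1) and (G2),*

$$
E_T(y_0,y_1)\le C\big(\|y_0\|_{C^{1+\sigma}}+\|y_1\|_{C^\sigma}\big).\tag{3.1}
$$

*In setting (G2), this bound is achieved by a control whose state vanishes near $\Sigma$.*

The core of the proof is the following estimate.

**Theorem 3.2** *Assume (N). For every bounded open interval $I\subset(0,\infty)$ and every $\varepsilon>0$ there are $C$ and $\lambda_0$ such that*

$$
\|f\|_{L^1(\mathbb R^d)}\le C\lambda^\varepsilon\|Uf\|_{L^1(I\times\mathbb R^d)}\qquad(f\in\mathcal S_\lambda,\ \lambda\ge\lambda_0).\tag{3.2}
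$$

The next theorem does not use (N). For a closed ball $B\subset\Omega$, let $C_0^\sigma(B)$ be the space of functions in $C^\sigma(\mathbb R^d)$ that vanish outside $B$.

**Theorem 3.3** *Let $\Omega$ be a box, $d\ge2$, and let $\omega_c$ be arbitrary, possibly $\omega_c=\overline\Omega$.*

*(i) For a residual set of $y_1\in C_0^0(B)$ we have $E_T(0,y_1)=\infty$ for every $T>0$.*

*(ii) Let $T>0$ and $0\le\sigma<\min\{1,(d-1)/2\}$. There is no bounded linear map $C_0^\sigma(B)\to L^\infty(Q)$ that assigns to each $y_1$ a control bringing $(0,y_1)$ to rest at time $T$.*

*(iii) Let $B\cap\overline{\omega_c}=\emptyset$, $T>0$ and $0<\sigma<1$. If $E_T(0,y_1)<\infty$ for all $y_1\in C_0^\sigma(B)$, then every bounded set in $\mathbb R^d$ containing a unit segment in each direction has lower Minkowski dimension at least $d-8\sigma$.*

By (iii), the conclusion of Theorem 3.1 implies the Minkowski form of the Kakeya conjecture in $\mathbb R^d$. Some input of Kakeya type is therefore unavoidable.

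For the tracking problem, Theorem 3.1 shows that a region can be shielded from a wave with bounded effort.

**Corollary 3.1** *Assume (N) and let $0<\sigma<1$. Let $\Omega'\subset\Omega$ be a domain with $\partial\Omega'\subset\omega_c$ and $\omega_o\cap\Omega'=\emptyset$. Let $y_d=0$, and let the data be supported in a fixed compact subset of $\Omega'$. Then the minimizers of (1.1) satisfy*

$$
\|u_\alpha\|_{L^\infty(Q)}+\alpha^{-1/2}\|\chi_{\omega_o}y_\alpha\|_{L^2(Q)}\le C\big(\|y_0\|_{C^{1+\sigma}}+\|y_1\|_{C^\sigma}\big),
$$

*with $C$ independent of $\alpha$ and $T$.*

*Proof* Apply Theorem 3.1 on $\Omega'$ in setting (G2), with a fixed time. Extend the state and the control by zero in space and time, and restrict them to $Q$. This pair is admissible and has no tracking error. Comparing costs gives the claim. ∎

## 4 A weighted estimate near the paraboloid

In this section $q\ge2$ is fixed, and (N) is not needed. A *weight* is a function $\rho\in L^q(\mathbb R^n)$ that is positive almost everywhere. For an invertible matrix $A$ we put

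$$
w_A(z)=c_n|\det A|^{-1}(1+|A^{-1}z|)^{-n-1},\qquad \int w_A=1,\qquad \rho_A=\rho*w_A .
$$

The triangle inequality gives

$$
\rho_A(z)\le(1+|A^{-1}(z-z')|)^{n+1}\rho_A(z').\tag{4.1}
$$

Matrices $A,A'$ are called *equivalent* if $A^{-1}A'$ and its inverse have norm at most $C$. In that case $\rho_A$ and $\rho_{A'}$ are comparable. A Schwartz function $H$ is *adapted to* $A$ if the spectrum of $H\circ A$ lies in a ball of radius $C$, with arbitrary center.

**Lemma 4.1** *If $H$ is adapted to $A$, then $\int|H|^2\rho_A^{-q}\le C\int|H|^2\rho^{-q}$ for every weight $\rho$.*

*Proof* Let $r=2/(q+1)$. A Schwartz function $g$ with spectrum in a ball of bounded radius satisfies

$$
\|g\|_\infty\le C\|g\|_1\le C\|g\|_\infty^{1-r}\int|g|^r .
$$

Apply this to the product of $H\circ A$ with translates of a fixed Schwartz function that has compact spectrum and equals $1$ at the origin. We obtain $|H|^r\le C|H|^r*w_A$. Since $|H|^r=(|H|^2\rho^{-q})^{1/(q+1)}\rho^{q/(q+1)}$, Hölder's inequality yields

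$$
|H|^2\le C\big((|H|^2\rho^{-q})*w_A\big)\,\rho_A^{\,q}.
$$

Divide by $\rho_A^q$ and integrate. ∎

We write frequencies as $\Xi=(\Xi^\flat,\Xi_n)\in\mathbb R^{n-1}\times\mathbb R$. For $K\ge2$ and a fixed $C_0$ let

$$
\mathbb P_K=\{|\Xi^\flat|\le C_0,\ \ |\Xi_n-\tfrac12|\Xi^\flat|^2|\le C_0K^{-2}\}.
$$

**Lemma 4.2** *Let $H$ be a Schwartz function with spectrum in $\mathbb P_K$. If $|Z\cap B|\le\delta K^n$ for every ball $B$ of radius $K$, then*

$$
\int_Z|H|^2\le C_\varepsilon K^\varepsilon\delta^{\frac2{n+1}}\|H\|_2^2 .
$$

*Proof* Let $R=K^2$. Each tube in Lemma 2.2 is covered by $CK$ balls of radius $K$, so $|Z\cap\mathcal T|^{2/(n+1)}\le C\delta^{2/(n+1)}R$. Slicing $\mathbb P_K$ into translates of the paraboloid gives

$$
H(z)=\int_{|s|\le C_0/R}e^{isz_n}\,\widehat{g_s\,dS}(z)\,ds,\qquad\int\|g_s\|_2^2\,ds\le C\|H\|_2^2 .
$$

The Cauchy–Schwarz inequality in $s$ and Lemma 2.2 give the claim with $Z\cap B_R$ in place of $Z$.

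Now take a Schwartz function $\phi$ with compact spectrum and $|\phi|\ge1$ on the ball of radius $\sqrt n$. Apply the local estimate, with a larger $C_0$, to $H(z)\phi(z/R-k)$, and sum over $k\in\mathbb Z^n$. ∎

Let $\Theta\subset K^{-1}\mathbb Z^{n-1}\cap[-2,2]^{n-1}$. Consider a Schwartz function $G$ with spectrum in $\mathbb P_K$ and a decomposition

$$
G=\sum_{\theta\in\Theta}G_\theta,\qquad\widehat{G_\theta}=m_\theta\widehat G .\tag{4.2}
$$

We assume that $m_\theta$ is supported in the ball of radius $C_0/K$ about $(\theta,|\theta|^2/2)$ and that $|\partial^\beta m_\theta|\le C_\beta K^{|\beta|}$ for all $\beta$. Let $M_\theta$ be the matrix with columns

$$
Ke_1,\ \dots,\ Ke_{n-1},\ K^2(-\theta,1).
$$

Since $M_\theta^\top\Xi=(K\Xi^\flat,K^2(\Xi_n-\theta\cdot\Xi^\flat))$, the function $G_\theta$ is adapted to $M_\theta$. We abbreviate $\rho_K=\rho_{K\,\mathrm{Id}}$.

**Proposition 4.1** *Let $L\ge1$ and let $\rho$ be a weight with $\rho_K\le L\rho$ and $\rho_{M_\theta}\le L\rho$ for all $\theta\in\Theta$. For $\varepsilon>0$ and $K\ge K_0(\varepsilon)$,*

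$$
\sum_\theta\int|G_\theta|^2\rho^{-q}\le C_\varepsilon(LK^\varepsilon)^{\kappa}\int|G|^2\rho^{-q},
$$

*where $\kappa$ depends only on $n$ and $q$.*

*Proof* Set $V=\rho_K^{-q}$ and $S=\sum_\theta\int|G_\theta|^2V$. By (4.1), $V$ grows at most polynomially, so $S<\infty$. As $\rho^{-q}\le L^qV$, it suffices to estimate $S$.

*Step 1: local orthogonality.* Let $P(y)=(1+|y|^2/K^2)^m$ with a large integer $m$. The Fourier transforms of the functions $P\check m_\theta$ are uniformly bounded and are supported in boundedly overlapping balls of volume $CK^{-n}$. Since $G_\theta=G*\check m_\theta$, Plancherel's theorem gives

$$
\sum_\theta|G_\theta(z)|^2\le CK^{-n}\int|G(z-y)|^2P(y)^{-2}\,dy .
$$

Multiplying by $V(z)$, integrating and using (4.1), we obtain $S\le C\int|G|^2V$.

*Step 2: the exceptional set.* For $0<\delta<1$ let $Z=\{\rho>\rho_K/\delta\}$. Outside $Z$ we have $V\le\delta^{-q}\rho^{-q}$, and hence

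$$
S\le C\delta^{-q}\int|G|^2\rho^{-q}+C\int_Z|G|^2V.\tag{4.3}
$$

On a ball $B$ with radius $K$ and center $z$ we have $\rho_K\ge c\rho_K(z)$ and $\int_B\rho\le CK^n\rho_K(z)$. Thus $|Z\cap B|\le C\delta K^n$.

*Step 3: absorption of the last term.* Set $V_\theta=((\rho_K)_{M_\theta})^{-q}$. Convolutions commute, so $(\rho_K)_{M_\theta}\le L\rho_K$. Together with Lemma 4.1 for the weight $\rho_K$, this gives

$$
V\le L^qV_\theta,\qquad\sum_\theta\int|G_\theta|^2V_\theta\le CS.\tag{4.4}
$$

Fix a Schwartz function $\phi\ge0$ with compact spectrum and integral $1$, and let $\phi_\theta=|\det M_\theta|^{-1}\phi\circ M_\theta^{-1}$. With $\Gamma=L^q(1+K^\varepsilon)^{q(n+1)}$ and $s>0$ define

$$
\varphi_{\theta,s}=\chi_{\{V_\theta>s/\Gamma\}}*\phi_\theta\in[0,1],\qquad G^s=\sum_\theta\varphi_{\theta,s}G_\theta .
$$

Suppose that $V(z)>s$. By (4.4) and (4.1), $V_\theta(z')>s/\Gamma$ whenever $|M_\theta^{-1}(z-z')|\le K^\varepsilon$. The decay of $\phi$ then gives $1-\varphi_{\theta,s}(z)\le C_\varepsilon K^{-n}$. Since $\Theta$ has at most $CK^{n-1}$ elements,

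$$
|G-G^s|^2\le C_\varepsilon K^{-1}\sum_\theta|G_\theta|^2\qquad\text{on }\{V>s\}.\tag{4.5}
$$

Multiplication by $\varphi_{\theta,s}$ shifts the frequencies of $G_\theta$ only by vectors $\Xi$ with $|M_\theta^\top\Xi|\le C$. Therefore the summands of $G^s$ have boundedly overlapping spectra, contained in $\mathbb P_K$ for a larger $C_0$. Lemma 4.2 yields

$$
\int_Z|G^s|^2\le C_\varepsilon K^\varepsilon\delta^{\frac2{n+1}}\sum_\theta\int\varphi_{\theta,s}|G_\theta|^2 .\tag{4.6}
$$

Moreover $\int_0^\infty\varphi_{\theta,s}\,ds=\Gamma\,V_\theta*\phi_\theta\le C\Gamma V_\theta$, by (4.1). From (4.4)–(4.6) we conclude that

$$
\int_Z|G|^2V=\int_0^\infty\int_{Z\cap\{V>s\}}|G|^2\,dz\,ds\le C_\varepsilon\big(K^\varepsilon\Gamma\delta^{\frac2{n+1}}+K^{-1}\big)S .
$$

Choose $\delta^{2/(n+1)}=c_\varepsilon K^{-\varepsilon}\Gamma^{-1}$ with $c_\varepsilon$ small. For large $K$, the last term of (4.3) is then at most $S/2$. Since $L^q\delta^{-q}\le C_\varepsilon(LK^\varepsilon)^\kappa$, the claim follows. ∎

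## 5 The $L^1$ observability estimate

We now apply Proposition 4.1 to the light cone, one angular scale at a time. Points are written as $z=(t,x',x_d)$ and frequencies as $\zeta=(\tau,\xi',\xi_d)$. For $v\in\mathbb R^{d-1}$ define the linear forms

$$
a=\tfrac12(\tau+\xi_d),\qquad b=\tau-\xi_d,\qquad\xi^v=\xi'-av,\qquad b^v=b-v\cdot\xi'+\tfrac12a|v|^2 .
$$

They satisfy

$$
\tau^2-|\xi|^2=2ab^v-|\xi^v|^2.\tag{5.1}
$$

We have $a=\zeta\cdot\mathbf e$, $\xi^v_i=\zeta\cdot\mathbf e_i(v)$ and $b^v=\zeta\cdot\boldsymbol\ell(v)$, where

$$
\mathbf e=(\tfrac12,0,\tfrac12),\qquad\mathbf e_i(v)=(0,e_i,0)-v_i\mathbf e,\qquad\boldsymbol\ell(v)=(1+\tfrac14|v|^2,\,-v,\,-1+\tfrac14|v|^2).
$$

These vectors form a basis with determinant $\pm1$, and $\boldsymbol\ell(v)$ is the direction of a light ray. Further,

$$
\mathbf e_i(v+h)=\mathbf e_i(v)-h_i\mathbf e,\qquad\boldsymbol\ell(v+h)=\boldsymbol\ell(v)-\sum_ih_i\mathbf e_i(v)+\tfrac12|h|^2\mathbf e .\tag{5.2}
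$$

Let $A(v;r_1,r_2,r_3)$ be the matrix with columns

$$
r_1\mathbf e_1(v),\ \dots,\ r_1\mathbf e_{d-1}(v),\ r_2\mathbf e,\ r_3\boldsymbol\ell(v).
$$

The next lemma is proven in the appendix.

**Lemma 5.1** *Assume (N). Let $\lambda\ge2$ and $r_1,r_2,r_3\in[\lambda^{-1},\lambda]$. For every $\varepsilon>0$, the operator*

$$
g\mapsto\sup_{|v|_\infty\le3}|g|*w_{A(v;r_1,r_2,r_3)}
$$

*has norm at most $C_\varepsilon\lambda^\varepsilon$ on $L^q(\mathbb R^n)$.*

*Proof of Theorem 3.2* By scaling we may assume $I\subset(0,1)$. Fix an integer $J\ge2$ and put $K=\lambda^{1/(2J+1)}$. Below, constants may depend on $J$, and $\lambda$ is large depending on $J$. The exponent $\kappa$ may change from line to line, but it depends only on $d$ and $q$. It suffices to prove (3.2) for all large $J$ with $K^\kappa$ in place of $\lambda^\varepsilon$.

*Step 1: localization.* A smooth partition of unity splits $f$ into $CK^{2d}$ pieces with spectra in balls of radius $\lambda K^{-2}$. The corresponding multipliers are uniformly bounded on $L^1$ and commute with $U$, so it is enough to treat one nonzero piece. After a rotation, and after changing $\lambda$ by a bounded factor, its spectrum lies in

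$$
|\xi-\lambda e_d|\le C\lambda K^{-2},\qquad\text{where } cK^{2J+1}\le\lambda\le CK^{2J+1}.
$$

Fix $t_0\in I$ and a Schwartz function $\eta$ with spectrum in $[-1,1]$ and $\int_{-1}^1\eta=1$. Let

$$
F(t,x)=\eta(K(t-t_0))\,U(t)f(x).
$$

The elementary bound $\|U(t)f\|_1\le C(1+\lambda|t|)^d\|f\|_1$ and the decay of $\eta$ give

$$
\|F\|_1\le C\|Uf\|_{L^1(I\times\mathbb R^d)}+C\lambda^{-1}\|f\|_1.\tag{5.3}
$$

On the spectrum of $F$ we have

$$
|a-\lambda|\le C\lambda K^{-2},\qquad|\xi'/a|_\infty\le1,\qquad|\tau-|\xi||\le K.\tag{5.4}
$$

We shall show that $\|f\|_1\le CK^\kappa\|F\|_1$. For $2J+1>\kappa$ the last term of (5.3) can then be absorbed, and the theorem follows.

*Step 2: angular decomposition and choice of the weight.* Let $s_j=K^{-j}$, and take $\psi\in C_c^\infty((-1,1)^{d-1})$ whose integer translates sum to $1$. We define a tree with generations $0,\dots,J$. The root carries the function $F$ and the center $v=0$. A node $\nu$ of generation $j<J$ has children $\nu k$, where $k\in\mathbb Z^{d-1}$ and $|k|_\infty\le K+1$, with

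$$
v_{\nu k}=v_\nu+s_{j+1}k,\qquad\widehat{F_{\nu k}}=\psi\Big(\frac{\xi'/a-v_{\nu k}}{s_{j+1}}\Big)\widehat{F_\nu}.
$$

By induction, $|\xi'/a-v_\nu|_\infty\le s_j$ on the spectrum of $F_\nu$, and $F_\nu=\sum_kF_{\nu k}$.

In the maximum norm, the center of a node lies within $3s_j$ of the center of its ancestor of generation $j$. In particular $|v_\nu|_\infty\le3$. Also, at most $C$ leaves have their centers in a given ball of radius $Cs_J$, because in each generation there are only boundedly many choices for their ancestors.

For a node of generation $j$ set

$$
A_\nu=A\Big(v_\nu;\frac1{\lambda s_j},\frac{K^2}\lambda,\frac1{\lambda s_j^2}\Big),\qquad B_\nu=A\Big(v_\nu;\frac K{\lambda s_j},\frac{K^2}\lambda,\frac K{\lambda s_j^2}\Big).
$$

Let $\mathcal Mg$ be the maximum of $|g|*w_A$ over all these matrices. By Lemma 5.1, the norm of $\mathcal M$ on $L^q$ is at most $L/2$, where $L=CK^{1/J}$. The weight

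$$
\rho=\sum_{m\ge0}L^{-m}\mathcal M^m\big(|F|^{1/q}\big)
$$

therefore satisfies

$$
\rho^q\ge|F|,\qquad\|\rho\|_q^q\le2^q\|F\|_1,\qquad\rho_{A_\nu}\le L\rho,\qquad\rho_{B_\nu}\le L\rho.\tag{5.5}
$$

*Step 3: passing from a node to its children.* Let $\nu$ have generation $j<J$, and write $v=v_\nu$, $s=s_j$ and $\widetilde B=K^{-1}B_\nu$. The frequency variables of $G(X)=e^{-iKX_d}F_\nu(\widetilde BX)$ are

$$
\Xi'=\frac{\xi^v}{\lambda s},\qquad\Xi_d=\frac{K(a-\lambda)}\lambda,\qquad\Xi_n=\frac{b^v}{\lambda s^2}.
$$

On the spectrum of $G$ we have $|\Xi'|\le C$ and $|\Xi_d|\le C/K$. Since $\lambda s^2\ge cK^3$, relations (5.1) and (5.4) give

$$
\Xi_n=\frac\lambda{2a}|\Xi'|^2+O\Big(\frac K{\lambda s^2}\Big)=\frac12\big(|\Xi'|^2+\Xi_d^2\big)+O(K^{-2}).
$$

So the spectrum of $G$ lies in $\mathbb P_K$.

The child $\nu k$ corresponds to the multiplier $\psi(K\Xi'/(1+\Xi_d/K)-k)$. Put $\theta=(k/K,0)$. The rescaled spectrum of the child lies within $C/K$ of $(\theta,|\theta|^2/2)$. After multiplying by a cutoff to such a ball, the multiplier has the properties required of $m_\theta$ in (4.2). In particular its kernel is bounded in $L^1$, so that $\|F_\nu\|_1\le C\|F\|_1$ for all nodes.

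By (5.2), the matrices $\widetilde BM_\theta$ and $A_{\nu k}$ have the same $d$-th column $K^2\mathbf e/\lambda$, and their other columns differ by bounded multiples of it. They are thus equivalent. It follows that $F_{\nu k}$ is adapted to $A_{\nu k}$. By (5.5), the weight $\rho\circ\widetilde B$ satisfies the assumptions of Proposition 4.1 with constant $CL$. Taking $\varepsilon=1/J$ there, we get

$$
\sum_k\int|F_{\nu k}|^2\rho^{-q}\le CK^{\kappa/J}\int|F_\nu|^2\rho^{-q}.
$$

We iterate this $J$ times and use Lemma 4.1 and (5.5). From now on $\nu$ runs over the leaves, and we have

$$
\sum_\nu\int|F_\nu|^2\rho_{A_\nu}^{-q}\le CK^\kappa\int|F|^2\rho^{-q}\le CK^\kappa\|F\|_1.\tag{5.6}
$$

*Step 4: reconstruction of $f$.* For a leaf with center $v$, use on the cone $\tau=|\xi|$ the coordinates

$$
Y=(Y',Y_d)=\Big(\frac{\xi^v}{\lambda s_J},\ \frac{K^2(a-\lambda)}\lambda\Big).
$$

They are bounded on the spatial spectrum of $F_\nu$, since replacing $\tau$ by $|\xi|$ changes $a$ by at most $K$. Let $P_\nu$ be the spatial multiplier with symbol $p(Y)$, where $p\in C_c^\infty(\mathbb R^d)$ equals $1$ on a large ball. Then $P_\nu F_\nu=F_\nu$, and by Step 2 the symbols have bounded overlap.

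For $\mu\in2^{\mathbb Z}$ define

$$
Z_{\nu,\mu}=\{|t-t_0|\le1/K,\ \ \mu\le\rho_{A_\nu}^q<2\mu\},\qquad f_\mu=K\sum_\nu\int U(-t)P_\nu\big(\chi_{Z_{\nu,\mu}}F_\nu\big)(t)\,dt .
$$

The normalization of $\eta$ gives $f=\sum_\mu f_\mu$. By the Cauchy–Schwarz inequality in $t$, orthogonality and (5.6),

$$
\sum_\mu\mu^{-1}\|f_\mu\|_2^2\le CK\sum_{\nu,\mu}\mu^{-1}\int_{Z_{\nu,\mu}}|F_\nu|^2\le CK^\kappa\|F\|_1.\tag{5.7}
$$

Next we locate $f_\mu$. Let $k_\nu(t,\cdot)$ be the kernel of $U(t)P_\nu$, so that

$$
f_\mu(x)=K\sum_\nu\int_{Z_{\nu,\mu}}k_\nu\big((0,x)-z\big)F_\nu(z)\,dz .
$$

We write $k_\nu(A_\nu X)$ as an integral in $Y$, using that $\xi_d=a-|\xi'|^2/(4a)$ on the cone. The amplitude and its derivatives are $O(\lambda^d)$. Up to a term independent of $Y$, the phase is

$$
X'\cdot Y'+X_dY_d+X_n\frac{|Y'|^2}{2(1+K^{-2}Y_d)} .
$$

The first $d$ columns of $A_\nu$ have length $O(K^{-3})$, and the time component of the last one is comparable to $1/K$. Hence, if $A_\nu X$ has time component in $[-1,1]$ and $|X|\ge K^2$, then $|X_n|\le C|X|/K$. In this range the gradient of the phase has length at least $|X|/2$, and integration by parts gives

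$$
|k_\nu(A_\nu X)|\le C_m\lambda^d|X|^{-m}\qquad\text{for all }m.\tag{5.8}
$$

Now suppose that $|A_\nu^{-1}((0,x)-z)|\le K^2$ for some $z\in Z_{\nu,\mu}$. Consider the tube of radius $1/\lambda$ around the light ray through $(0,x)$ with direction $\boldsymbol\ell(v_\nu)$, for times in $[-1,1]$. Its points $z'$ satisfy $|A_\nu^{-1}(z'-z)|\le CK^2$. By (5.5) and (4.1), $\rho\ge cL^{-1}K^{-2(n+1)}\mu^{1/q}$ on this tube. Therefore $x$ belongs to

$$
\mathcal X_\mu=\big\{(N_{1/\lambda}\rho)^q\ge c\,\mu L^{-q}K^{-2q(n+1)}\big\}.
$$

Hypothesis (N) and (5.5) give

$$
\sum_\mu\mu|\mathcal X_\mu|\le CK^\kappa\|N_{1/\lambda}\rho\|_q^q\le CK^\kappa\|F\|_1.\tag{5.9}
$$

For $x\notin\mathcal X_\mu$, only the range covered by (5.8) contributes to $f_\mu(x)$. There $|X|\ge\max\{K^2,c|A_\nu X|\}$. The number of leaves is at most $C\lambda^d$, and $\|F_\nu\|_1\le C\|F\|_1$. Taking $m$ large, we get

$$
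\sum_\mu\|f_\mu\|_{L^1(\mathbb R^d\setminus\mathcal X_\mu)}\le C\|F\|_1 .
$$

With (5.7) and (5.9) we arrive at

$$
\|f\|_1\le\sum_\mu|\mathcal X_\mu|^{1/2}\|f_\mu\|_2+C\|F\|_1\le CK^\kappa\|F\|_1 .\qquad∎
$$

## 6 Construction of bounded controls

In this section we assume (N) and work on a torus $\mathbb T$. We use two standard facts, see [23]. A pseudodifferential operator of order $m$ maps $C^{s+m}$ to $C^s$ in the Hölder–Zygmund scale. Further, if $\Psi$ has order zero, then by Egorov's theorem $U(t)\Psi U(-t)$ is a smooth family of operators of order zero. Its microsupport is the image of that of $\Psi$ under $(x,\xi)\mapsto(x-t\xi/|\xi|,\xi)$.

We first construct a control that acts everywhere during a prescribed time interval.

**Lemma 6.1** *Let $0<s<\sigma<1$ and let $I\subset(0,\infty)$ be a bounded open interval. For every complex valued $h\in C^\sigma(\mathbb T)$ there is $g\in C(\mathbb R;C^s)\cap C^1(\mathbb R;C^{s-1})$, with compact support in $I$ and norm at most $C\|h\|_{C^\sigma}$, such that*

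$$
h+\int U(-t)g(t)\,dt=0 .
$$

*Proof* Take a dyadic decomposition $h=h_0+\sum_{\lambda\ge\lambda_0}h_\lambda$ with $\lambda_0$ large. Here $h_\lambda$ has frequencies in $\{\lambda/2\le|\xi|\le2\lambda\}$, and $\|h_\lambda\|_\infty\le C\lambda^{-\sigma}\|h\|_{C^\sigma}$. The trigonometric polynomial $h_0$ is handled by $g_0(t)=-\eta_0(t)U(t)h_0$, where $\eta_0\in C_c^\infty(I)$ has integral $1$.

Fix an open interval $I'\Subset I$ and $\varepsilon<\sigma-s$, and regard $h_\lambda$ as a periodic function on $\mathbb R^d$. By Theorem 3.2 and the Hahn–Banach theorem there is $w\in L^\infty(I'\times\mathbb R^d)$ with

$$
\|w\|_\infty\le C\lambda^\varepsilon\|h_\lambda\|_\infty,\qquad\iint Uf\,\overline w=\int f\,\overline{h_\lambda}\quad(f\in\mathcal S_\lambda).
$$

Both properties are preserved when $w$ is translated by a period. Averaging over translates and passing to a weak$^*$ limit, we may assume that $w$ is periodic. Choosing $\hat f$ supported near one point of the dual lattice, we find

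$$
\int e^{-it|\xi|}\hat w(t,\xi)\,dt=\hat h_\lambda(\xi)\qquad(\lambda/4<|\xi|<4\lambda).
$$

Take $k\in C_c^\infty(\mathbb R)$ with $\hat k\ne0$ on $[1/4,4]$, and $\varphi\in C_c^\infty(1/4,4)$ with $\varphi=1$ on $[1/2,2]$. Extend $w$ by zero in time and set

$$
g_\lambda=-(\varphi/\hat k)(\Lambda/\lambda)\,\big(\lambda k(\lambda\,\cdot)*_tw\big).
$$

Then $\int U(-t)g_\lambda\,dt=-h_\lambda$, and $g_\lambda$ is supported in a fixed compact subset of $I$. Its spatial frequencies are comparable to $\lambda$, and

$$
\|g_\lambda\|_\infty+\lambda^{-1}\|\partial_tg_\lambda\|_\infty\le C\lambda^{\varepsilon-\sigma}\|h\|_{C^\sigma}.
$$

The sum $g=g_0+\sum g_\lambda$ has the stated properties. ∎

Next the control is localized in space.

**Proposition 6.1** *Let $0<\sigma<1$, and let $\omega\subset\mathbb T$ satisfy the geometric control condition in time $T$. Let $D\subset\mathcal O\subset\mathbb T$, with $D$ compact and $\mathcal O$ open. Assume that every geodesic starting in $D$ meets $\omega$ at a time in $(0,T)$ without having left $\mathcal O$.*

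*Then there is a compact set $\mathcal K\subset\mathcal O$ with the following property. All real data $(y_0,y_1)\in C^{1+\sigma}\times C^\sigma$ supported in $D$ are brought to rest at time $T$ by a real control $u$ that vanishes outside $\omega$ and satisfies*

$$
\|u\|_\infty+\|y\|_{L^\infty(0,T;W^{1,\infty}(\mathbb T\setminus\mathcal K))}\le C\big(\|y_0\|_{C^{1+\sigma}}+\|y_1\|_{C^\sigma}\big).
$$

*Proof* By compactness of $D\times S^{d-1}$ and a microlocal partition of unity, there are finitely many operators $\Psi_j$ of order zero and open intervals $I_j\Subset(0,T)$ with the following properties.

- Up to a smoothing operator, $\sum_j\Psi_j$ is multiplication by a smooth function that equals $1$ near $D$.
- For $(x,\xi)$ in the microsupport of $\Psi_j$, the point $x-t\xi/|\xi|$ lies in $\omega$ for $t\in\overline{I_j}$, and in $\mathcal O$ for $0\le t\le\sup I_j$.

Let $\mathcal K\subset\mathcal O$ be a compact neighborhood of the union of these segments. In the rest of the proof, "smooth" means smooth in $x$ and continuous in $t$, with every spatial Sobolev norm bounded by a constant times the norm of the data.

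The function $h=y_1+i\Lambda y_0$ belongs to $C^\sigma$ and is smooth away from $D$. Thus $h-\sum_j\Psi_jh$ is smooth. Let $g_j$ be given by Lemma 6.1 for $h$ and $I_j$. Put $\Psi_j(t)=U(t)\Psi_jU(-t)$ and

$$
h_j(t)=\Psi_j(t)\Big(U(t)h+\int_0^tU(t-t')g_j(t')\,dt'\Big).
$$

Then $(\partial_t-i\Lambda)h_j=\Psi_j(t)g_j$ and $h_j(0)=\Psi_jh$. Moreover $h_j(t)=0$ for $t\ge\sup I_j$.

Let $\Lambda^{-1}$ be zero on constants, and define $y^\sharp=\Lambda^{-1}\operatorname{Im}\sum_jh_j$. This function has finite energy, vanishes near $t=T$ and is smooth outside $\mathcal K$. Its initial data differ from $(y_0,y_1)$ by smooth functions. Further,

$$
\Box y^\sharp=\Lambda^{-1}\operatorname{Im}\sum_j(\partial_t+i\Lambda)\big(\Psi_j(t)g_j\big)\in C([0,T];C^s).
$$

By the choice of the $I_j$, this expression is smooth outside a compact subset of $\omega$. A cutoff gives $\Box y^\sharp=u^\sharp+r$, where $u^\sharp$ is bounded and supported in $\omega$, and $r$ is smooth.

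Let $y^r$ solve $\Box y^r=-r$ with zero data at time $T$. The initial data of $y^\sharp+y^r$ still differ from $(y_0,y_1)$ by smooth functions. Apply Lemma 2.3 with $k>d/2$ to this difference. We obtain a bounded real control $u^\flat$ whose state $y^\flat$ is bounded in $C^1(\mathbb T)$. Then $u=u^\sharp+u^\flat$ and $y=y^\sharp+y^r+y^\flat$ have the required properties. ∎

*Proof of Theorem 3.1* In setting (G1), the odd extensions of the data belong to $C^{1+\sigma}(\mathbb T)\times C^\sigma(\mathbb T)$. Apply Proposition 6.1 with $D=\mathcal O=\mathbb T$. Replace $u$ and $y$ by their odd parts with respect to all the reflections, and restrict to $\Omega$. Since $\omega$ is symmetric, the result is feasible for (P).

In setting (G2), embed $\overline\Omega$ in a large torus and let $\omega=\mathbb T\setminus(\overline\Omega\setminus\omega_c)$. Since $T>\operatorname{diam}\Omega$, Proposition 6.1 applies with $\mathcal O=\Omega$. Choose $\vartheta\in C_c^\infty(\Omega)$ equal to $1$ near $\mathcal K\cup D\cup(\overline\Omega\setminus\omega_c)$. Then $\vartheta y$ has the required initial and terminal data and vanishes near $\Sigma$. Its control

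$$
\Box(\vartheta y)=\vartheta u-2\nabla\vartheta\cdot\nabla y-y\Delta\vartheta
$$

vanishes outside $\omega_c$ and is bounded by the right-hand side of (3.1). ∎

## 7 Sharpness

Here $\Omega$ is a box and $B$ is centered at the origin. A tilde denotes odd periodic extension to $\mathbb R^d$, and $\tilde\omega$ is the union of all reflected copies of $\omega_c$. We allow complex data, treating real and imaginary parts separately.

Let $u$ vanish outside $\omega_c$ and bring $(0,y_1)$ to rest at time $T$. Integration by parts gives

$$
\int_{\mathbb R^d}\tilde y_1f\,dx=-\int_0^T\int_{\tilde\omega}\tilde u\,Uf\,dx\,dt\tag{7.1}
$$

for every Schwartz function $f$ whose spectrum avoids the origin.

We use the usual wave packets. Fix a Schwartz function $\phi$ with $\phi(0)=1$ such that $\hat\phi\ge0$ is supported in a small ball about the origin. For $a\in\mathbb R^d$ and $\theta\in S^{d-1}$ set

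$$
\phi_{a,\theta}(x)=e^{-i\delta^{-2}\theta\cdot(x-a)}\phi\big((x-a)/\delta\big).
$$

On the support of $\hat\phi$ we have

$$
|\delta^{-1}\xi-\delta^{-2}\theta|=\delta^{-2}-\delta^{-1}\theta\cdot\xi+O(|\xi|^2),
$$

and the remainder has uniformly bounded derivatives. For bounded $t$ it follows that

$$
|U(t)\phi_{a,\theta}(x)|\le C_m\big(1+|x-a-t\theta|/\delta\big)^{-m}\qquad\text{for all }m.\tag{7.2}
$$

It also follows that

$$
|U(t)\phi_{a,\theta}(x)|\ge\tfrac12\qquad\text{if }|t|\le1,\ \ |x-a-t\theta|\le(1+\sqrt d)\delta.\tag{7.3}
$$

Fix also a nonzero smooth function $\vartheta\ge0$ supported in $\{|x|<1/2\}$. For a set $\mathcal N$, let $\mathcal N_r$ be its closed $r$-neighborhood.

**Lemma 7.1** *Let $0\le\sigma<1$, and suppose that $E_T(0,y_1)<\infty$ on a nonmeager subset of $C_0^\sigma(B)$. Let $0\le t_1<T$ be such that $\tilde\omega$ does not meet $\{|x|<2t_1\}$. Let $\mathcal L$ be a bounded set of pairs $(v,b)\in\mathbb R^{d-1}\times\mathbb R^{d-1}$ whose first components cover $[0,1]^{d-1}$. Then*

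$$
\mathcal N=\{(v+tb,t):(v,b)\in\mathcal L,\ t_1\le t\le T\}
$$

*satisfies $|\mathcal N_r|\ge cr^{8\sigma}$ for small $r$.*

*Proof* The sets $\{y_1:E_T(0,y_1)\le m\}$ are closed, convex and symmetric. One of them has an interior point, so $E_T(0,y_1)\le C\|y_1\|_{C^\sigma}$.

Let $\delta=r^2$. For each $v_j\in r\mathbb Z^{d-1}\cap[0,1]^{d-1}$ choose $(v_j,b_j)\in\mathcal L$, and set

$$
a_j=(rv_j,0),\qquad\theta_j=\big(rb_j,(1-r^2|b_j|^2)^{1/2}\big),\qquad\phi_j=\phi_{a_j,\theta_j}.
$$

The points $a_j$ are $\delta$-separated, and their number is comparable to $r^{1-d}$. With independent random signs $\epsilon_j$ let

$$
f=\sum_j\epsilon_j\phi_j,\qquad y_1=\sum_j\epsilon_j\,\vartheta\big((\cdot-a_j)/\delta\big)\overline{\phi_j}.
$$

Then $\|y_1\|_{C^\sigma}\le Cr^{-4\sigma}$ and $\mathbb E\int y_1f\ge cr^{d+1}$. By (7.2), the reflected copies of $y_1$ and the times $t<t_1$ contribute $O(r^m)$ to (7.1), for every $m$. Taking expectations, we obtain

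$$
cr^{d+1}\le r^{-4\sigma}\int_{t_1}^T\int_{\mathbb R^d}\Big(\sum_j|U\phi_j|^2\Big)^{1/2}dx\,dt.\tag{7.4}
$$

For $k\ge0$ let

$$
\mathcal T_j^k=\{t_1\le t\le T,\ \ |x-a_j-t\theta_j|\le2^k\delta\}.
$$

Its points satisfy $|x_d-t|\le C2^kr^2$ and $(x'/r,t)\in\mathcal N_{2^kr}$. Since $|\mathcal N_{2^kr}|\le C2^{kd}|\mathcal N_r|$, we get

$$
\Big|\bigcup_j\mathcal T_j^k\Big|\le C2^{k(d+1)}r^{d+1}|\mathcal N_r|,\qquad\sum_j|\mathcal T_j^k|\le C2^{kd}r^{d+1}.
$$

By (7.2) and the Cauchy–Schwarz inequality, the integral in (7.4) is at most

$$
C\sum_k2^{-k(d+2)}\Big|\bigcup_j\mathcal T_j^k\Big|^{1/2}\Big(\sum_j|\mathcal T_j^k|\Big)^{1/2}\le Cr^{d+1}|\mathcal N_r|^{1/2}.
$$

This proves the lemma. ∎

*Proof of Theorem 3.3* (i) We use Kahane's construction of a Besicovitch set. Let

$$
\mathcal C=\Big\{\sum_{k\ge1}c_k4^{-k}:c_k\in\{0,1\}\Big\}.
$$

Then $\mathcal C+2\mathcal C=[0,1]$. Almost every projection of the four-corner set $\mathcal C\times\mathcal C$ is a null set [15, Chapter 10]. Hence $\mathcal C+(2+t)\mathcal C$ is null for almost every $t$.

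Let $\mathcal L$ consist of the pairs $v=(c+2c',v'')$, $b=(c',0)$ with $c,c'\in\mathcal C$ and $v''\in[0,1]^{d-2}$, and take $t_1=0$. The set $\mathcal N$ is compact and null, so $|\mathcal N_r|\to0$. By Lemma 7.1 with $\sigma=0$, the set where $E_T(0,\cdot)$ is finite is meager. Since $E_T$ is nonincreasing in $T$, taking the union over $T\in\mathbb N$ proves (i).

(ii) Suppose that $R$ is such a map. Take $\psi\in\mathcal S_1$ with $\psi(0)=1$. For $a\in\lambda^{-1}\mathbb Z^d\cap\frac12B$ and large $\lambda$ put

$$
\psi_a=\psi(\lambda(\cdot-a)),\qquad g_a=\vartheta(\lambda(\cdot-a))\overline{\psi_a}.
$$

The $g_a$ have disjoint supports. Applying $R$ to all their combinations with coefficients in $\{\pm1,\pm i\}$ shows that

$$
\sum_a|Rg_a|\le C\lambda^\sigma\quad\text{a.e. in }Q.
$$

For $0\le t\le T$, stationary phase gives

$$
|U(t)\psi_a(x)|\le C(1+\lambda t)^{-(d-1)/2}(1+|x|)^{-d-1}.
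$$

Moreover $|\int\tilde g_a\psi_a|\ge c\lambda^{-d}$. We use (7.1) with $y_1=g_a$ and $f=\psi_a$, and sum over the at least $c\lambda^d$ points $a$. This yields

$$
c\le\lambda^\sigma\int_0^T(1+\lambda t)^{-\frac{d-1}2}dt\le C\lambda^{\sigma-\min\{1,(d-1)/2\}}\log\lambda ,
$$

which is false for large $\lambda$.

(iii) Now we can take $t_1>0$ in Lemma 7.1. Let $\mathcal B$ be a bounded set containing a unit segment in each direction. A finite union of translates of a suitable dilate of $\mathcal B$ contains, for each $v\in[0,1]^{d-1}$, a segment

$$
\{(b(v)+sv,s):1/T\le s\le1/t_1\}.
$$

The standard projective map $(x',s)\mapsto(x'/s,1/s)$ is Lipschitz on the union of these segments. It maps this union onto the set $\mathcal N$ belonging to $\mathcal L=\{(v,b(v))\}$. Hence $|\mathcal B_r|\ge c|\mathcal N_r|\ge cr^{8\sigma}$, which is the assertion. ∎

## 8 Appendix

### 8.1 Proof of Lemma 2.1

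Let $f$ have spectrum in $\{|\xi|\le2\delta^{-2}\}$. By (2.1) and scaling, the $L^p$-norm of $Uf$ over $2^{-k}\le t\le2^{1-k}$ is at most $C_\varepsilon2^{-k/p}\delta^{-\varepsilon}\|f\|_p$, for each $k\ge1$. Summation and complex conjugation give

$$
\|Uf\|_{L^p([-1,1]\times\mathbb R^d)}\le C_\varepsilon\delta^{-\varepsilon}\|f\|_p .
$$

For $a\in\delta\mathbb Z^d$ choose directions $\theta_a$ and numbers $c_a\ge0$, finitely many of them nonzero. Let $\mathcal T_a$ be the tube in (7.3) with direction $\theta_a$. Apply the last estimate to $f=\sum_a\pm\sqrt{c_a}\,\phi_{a,\theta_a}$ and average over the signs. Khinchin's inequality gives

$$
\Big\|\sum_ac_a\chi_{\mathcal T_a}\Big\|_{p/2}\le C_\varepsilon\delta^{-2\varepsilon}\Big(\delta^d\sum_ac_a^{p/2}\Big)^{2/p}.
$$

The exponent dual to $p/2$ is $d$, so

$$
\Big(\delta^d\sum_a\Big(\delta^{-d}\int_{\mathcal T_a}|g|\Big)^d\Big)^{1/d}\le C_\varepsilon\delta^{-2\varepsilon}\|g\|_d .
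$$

For a suitable choice of $\theta_a$ we have $N_\delta g\le2\delta^{-d}\int_{\mathcal T_a}|g|$ on the cube with side $\delta$ and center $a$. This proves (N). ∎

### 8.2 Proof of Lemma 5.1

Write $A=A(v;r_1,r_2,r_3)$ and $P=A[-1,1]^n$, and let $\mu_P$ be normalized Lebesgue measure on $P$. We have $w_A\le C\sum_{k\ge0}2^{-k}\mu_{2^kP}$. By dilation invariance it suffices to bound $\sup_v|g|*\mu_P$.

The set $P$ contains the ball of radius $nr$ about the origin, where $r=c\min_ir_i$. Let $\mu_0$ be normalized measure on the ball of radius $r$. Let $\mu_i$ be normalized length on the segment $[-2A_i,2A_i]$, where $A_i$ is the $i$-th column of $A$. Then

$$
\mu_P\le2^n\mu_{2P}*\mu_0^{*n}=2^n(\mu_1*\mu_0)*\dots*(\mu_n*\mu_0).
$$

Each factor is bounded by a constant times the normalized indicator of the $r$-neighborhood of its segment, whose eccentricity is at most $C\lambda^2$. It remains to bound the maximal operator belonging to each factor.

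For $i<d$, the direction $\mathbf e_i(v)$ stays in a fixed plane. By Córdoba [7], the planar maximal operator over rectangles of fixed size and eccentricity $m\ge2$ has norm $O((\log m)^{1/2})$ on $L^2$. Fubini's theorem and interpolation with $L^\infty$ give the bound $C\log\lambda$ on $L^q(\mathbb R^n)$.

For $i=d$ the factor does not depend on $v$, and the norm is at most $1$.

For $i=n$ the segment is part of a light ray. We dilate so that the tube has time extent $[-1,1]$, and apply (N) with base points in each hyperplane $\{t=t'\}$. The $q$-th power of the $L^q$-norm on that hyperplane is at most

$$
C_\varepsilon\lambda^\varepsilon\int_{|t-t'|\le1}\int_{\mathbb R^d}|g|^q\,dx\,dt .
$$

Integrating in $t'$ and composing the $n$ operators proves the lemma. ∎
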